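# SAMPLE SIZES AT WHICH THE HALL–WELLNER BAND HOLDS UNDER ARBITRARY RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

*The Hall–Wellner band need not be asymptotically valid up to the largest observation, but the known counterexamples use very sparse sequences of sample sizes. We determine how large the set of such sample sizes can be. For every continuous lifetime distribution and every independent censoring distribution, the studentized Nelson–Aalen and Kaplan–Meier processes, stopped at the largest observation, converge to their Gaussian limit along a set of sample sizes of lower logarithmic density at least $1/3$ and upper logarithmic density at least $3/4$. For the largest uncensored observation the constants are $1/2$ and $2\sqrt2-2$. All four are best possible. They follow from a description, exact up to logarithmic density zero, of the sets on which failure is possible. It also covers the deletion of about $n^\kappa$ top observations, $\kappa<1/2$, and powers $\gamma\in(1/2,1]$ of the Hall–Wellner weight. Up to the largest observation, failure at all large sample sizes is possible if and only if $\gamma\le4-2\sqrt3$.*

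**1. Main results.** Consider independent lifetimes $X_1,X_2,\dots$ with a continuous distribution function $F$. Independent of these, let $Y_1,Y_2,\dots$ be independent censoring times with an arbitrary distribution function $G$, mass at $+\infty$ being allowed. The data are $Z_i=X_i\wedge Y_i$ and $\delta_i=I\{X_i\le Y_i\}$, $i\le n$, and we assume $P\{\delta_1=1\}>0$. Write $H$ for the distribution function of $Z_1$, $\tau_H$ for its right endpoint, $Z_{1,n}\le\dots\le Z_{n,n}$ for the order statistics and $X_n^*$ for the largest uncensored observation. With $R_n(x)=\#\{i\le n:Z_i\ge x\}$, the Nelson–Aalen and Kaplan–Meier estimators of $\Lambda=-\log(1-F)$ and $F$ are

$$\Lambda_n(x)=\sum_{Z_i\le x}\frac{\delta_i}{R_n(Z_i)},\qquad \hat F_n(x)=1-\prod_{Z_i\le x}\Big[1-\frac{\delta_i}{R_n(Z_i)}\Big].$$

The variance function $d(x)=\int_{-\infty}^x d\Lambda/(1-H_-)$ is estimated by

$$d_n(x)=n\sum_{Z_i\le x}\frac{\delta_i}{R_n(Z_i)^2}\qquad\text{or}\qquad \hat d_n(x)=n\sum_{Z_i\le x}\frac{\delta_i}{R_n(Z_i)[R_n(Z_i)-1]}.$$

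Fix $\gamma\in(1/2,1]$ and let $\xi_n$ be any of the six processes

$$\sqrt n\,\frac{\Lambda_n-\Lambda}{(1+d_n^\circ)^\gamma},\qquad \frac{\sqrt n\,(\hat F_n-F)}{(1-F)(1+d_n^\circ)^\gamma},\qquad \frac{\sqrt n\,(\hat F_n-F)}{(1-\hat F_n)(1+d_n^\circ)^\gamma}\tag{1.1}$$

on $(-\infty,Z_{n,n})$, where $d_n^\circ$ is $d_n$ or $\hat d_n$. On each half-line $(-\infty,T]$, $T<\tau_H$, they converge in distribution to $\xi=W(d)/(1+d)^\gamma$, where $W$ is a standard Wiener process [Breslow and Crowley (1974), Gill (1980)]. For $\gamma=1$ the limit is distributed as $B(D)$, where $B$ is a Brownian bridge and $D=d/(1+d)$. The last process, with $\gamma=1$ and $\hat d_n$, gives the band of Hall and Wellner (1980).

Hall and Wellner conjectured that their band holds up to $X_n^*$ whatever the censoring. Gill (1983) proved it up to $Z_{n,n}$ when $\int^{\tau_H}dF/(1-G_-)<\infty$. He also showed that for the second process no condition is needed if the true $d$ stands in the denominator. Chen and Ying (1996) disproved the conjecture. Csörgő (1996), building on Stute (1994), showed that for $\gamma=1$ all six processes converge in every model when stopped at $Z_{n-k_n,n}$ with $k_n/n^{2/3}\to\infty$ and $k_n=o(n)$. He also extended the counterexample to $k_n$ of order $(\log n)/\log\log\log n$. Later work on the extreme tail, such as Chen and Lo (1997) and Giné and Guillou (1999), gives rates of convergence for the estimators without studentization.

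In both counterexamples the failure is exhibited along an extremely thin sequence of sample sizes. This suggests a question that we have not seen raised. In a fixed model, for how many $n$ can the band fail? In particular, can it fail for all of them?

We stop the processes at a point $\rho_n$ chosen by one of two rules, to each of which we attach constants $\beta$ and $\theta$.

- **(Z)** $\rho_n=Z_{n-k_n,n}$, where $(k_n+1)/n^\kappa$ is bounded away from $0$ and $\infty$ for some $0\le\kappa<1/2$. Here $\beta=1-2\kappa$ and $\theta=1$. The case $k_n\equiv0$ is included.
- **(X)** $\rho_n=X_n^*$. Here $\kappa=0$, $\beta=1$ and $\theta=2$.

At $Z_{n,n}$ a process is given its left limit. Call a set of sample sizes *good* if along it each of the six stopped processes $\xi_n(\cdot\wedge\rho_n)$ converges in distribution to $\xi$, in the supremum norm on $[-\infty,\tau_H]$ with the ball $\sigma$-algebra. Call it *bad* if along it each of their supremum norms tends to $\infty$ in probability. Finite sets count as both. A good set and a bad set have a finite intersection. The lower and upper logarithmic densities $\underline{\mathrm{ld}}\,\mathcal N$ and $\overline{\mathrm{ld}}\,\mathcal N$ of $\mathcal N\subset\mathbb N$ are the lower and upper limits of $(\log N)^{-1}\sum_{n\le N,\,n\in\mathcal N}1/n$.

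THEOREM 1. *Let $\gamma=1$. For every continuous $F$ and every $G$ there is a good set $\mathcal N$ whose densities are at least the following.*

| $\rho_n$ | $\underline{\mathrm{ld}}\,\mathcal N$ | $\overline{\mathrm{ld}}\,\mathcal N$ |
|---|---|---|
| $X_n^*$ | $1/2$ | $2\sqrt2-2$ |
| $Z_{n,n}$ | $1/3$ | $3/4$ |
| $Z_{n-k_n,n}$ as in (Z) | $1/(1+\beta+\beta^2)$ | $1-\beta/4$ |

*Every entry is best possible. For each entry and each continuous $F$ there is a $G$ with a bad set whose complement has exactly that density.*

Thus the conjecture is true in every model along a substantial set of sample sizes. The constants come from a description of the possible bad sets. Call a finite or infinite system $\mathcal I$ of disjoint intervals $[u_j,u_j+\ell_j)\subset(0,\infty)$, listed from left to right, *admissible* if there are numbers $c_j\ge0$ such that, for all $j$,

$$\ell_j+c_j\le\beta u_j,\qquad c_{j+1}\ge\gamma(2c_j+\theta\ell_j).\tag{1.2}$$

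One may always take $c_1=0$ and equality in the second relation. Subsystems and dilations of admissible systems are admissible. Let $\mathbb N(\mathcal I)$ be the set of those $n$ for which $\log_4n$ lies in an interval of $\mathcal I$. Call $\mathcal E\subset\mathbb N$ *negligible* if $\sum_{n\le N,\,n\in\mathcal E}1/n=O((\log\log N)^2)$.

THEOREM 2. *Fix $\gamma\in(1/2,1]$ and one of the rules* (Z) *and* (X).

(i) *For every continuous $F$ and every $G$ there are an admissible $\mathcal I$ and a negligible $\mathcal E$ such that $\mathcal N=\mathbb N\setminus(\mathbb N(\mathcal I)\cup\mathcal E)$ is good. Moreover, $\mathcal N\cap[1,N]$ consists of $O(\log\log N)$ runs of consecutive integers.*

(ii) *For every admissible $\mathcal I$ and every continuous $F$ there are a $G$ and a negligible $\mathcal E$ such that $\mathbb N(\mathcal I)\setminus\mathcal E$ is bad.*

Informally, the band fails when $\Lambda$ grows over a stretch in which the sample has no uncensored observation. Larger samples do have such observations there, and these inflate the variance estimate and widen the band from then on. The numbers $c_j$ record this widening.

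To state the general density bounds, put

$$a_0=1,\qquad a_r=\theta\gamma(2\gamma)^{r-1}-\beta\quad(r\ge1),\qquad g_j=\Big[\beta-\sum_{i<j}a_{j-i}g_i\Big]^+\quad(j\ge1),$$

$$U=1+\sum_{j\ge1}g_j,\qquad Q=\big(\sqrt{\theta\gamma}+\sqrt{2\gamma-1}\big)^2.\tag{1.3}$$

THEOREM 3. *Fix $\gamma\in(1/2,1]$ and one of the two rules.*

(i) *The good set of Theorem 2 satisfies $\underline{\mathrm{ld}}\,\mathcal N\ge1/U$ and $\overline{\mathrm{ld}}\,\mathcal N\ge(1-\beta/Q)^+$. Both bounds are best possible in the sense of Theorem 1.*

(ii) *If $\beta<Q$, then $U<\infty$. If $\beta\ge Q$, then for every continuous $F$ there is a $G$ for which the whole of $\mathbb N$ is bad.*

Under (X) we always have $\beta<Q$. Under (Z), failure at all large sample sizes is possible exactly when $\sqrt{1-2\kappa}\ge\sqrt\gamma+\sqrt{2\gamma-1}$. For $\rho_n=Z_{n,n}$ this means $\gamma\le4-2\sqrt3=0.5358\ldots$. The existence of a good subsequence therefore depends on the exponent of the weight, although the Gaussian limit is well behaved for every $\gamma>1/2$.

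Section 2 draws some consequences, Section 3 states the three propositions behind the theorems, and Section 4 contains the proofs. Remarks on the scope of the results close the paper.

**2. Some applications.** In the first two subsections $\gamma=1$ and $\rho_n=Z_{n,n}$.

2.1. *Coverage probabilities.* Let $P\{\sup_{[0,1]}|B|\le y_\alpha\}=1-\alpha$, and let $\pi_n$ be the probability that

$$|\hat F_n(x)-F(x)|\le y_\alpha n^{-1/2}[1+\hat d_n(x)][1-\hat F_n(x)]\qquad\text{for all }x<Z_{n,n}.$$

Put $\pi=P\{\sup_{[0,D(\tau_H)]}|B|\le y_\alpha\}\ge1-\alpha$ and $\bar\pi_N=(\log N)^{-1}\sum_{n\le N}\pi_n/n$.

COROLLARY 1. *For every continuous $F$ and every $G$ we have $\limsup\pi_n=\pi$. Furthermore,*

$$\min_{F,G}\ \liminf_{N\to\infty}\bar\pi_N=\frac{1-\alpha}3,\qquad \min_{F,G}\ \limsup_{N\to\infty}\bar\pi_N=\frac{3(1-\alpha)}4.$$

Since $1/3+3/4=1+1/12$, any two models also have a common good set of upper logarithmic density at least $1/12$.

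2.2. *Runs of good and bad sample sizes.*

COROLLARY 2. *The good set $\mathcal N$ has upper natural density $1$. For each $\varepsilon>0$ it meets $[N,N^{3+\varepsilon}]$ for all large $N$. On the other hand, in some model a bad set contains all integers in the intervals $[N_m,N_m^{3-\varepsilon_m}]$, where $N_m\to\infty$ and $\varepsilon_m\to0$.*

The example is built from pairs of stretches, each carrying cumulative hazard about $N^{-1/2}$. Over the first, censoring leaves a fraction of about $1/N$ at risk, which spoils the sample sizes from $N$ to $N^2$. Over the second it leaves about $1/N^2$, which spoils those from $N^2$ to $N^3$.

2.3. *Deleting top observations.* The bounds in Theorem 1 tend to $1$ as $\kappa\uparrow1/2$. At the endpoint nothing is lost.

COROLLARY 3. *Let $\gamma\in(1/2,1]$ and $\rho_n=Z_{n-k_n,n}$. If $k_n=o(n)$ and $\liminf k_n/\sqrt n>0$, then $\mathbb N$ is good for every continuous $F$ and every $G$. Under* (Z) *there is a model with an infinite bad set in which $\int^{\tau_H}(1-G_-)^{-a}dF<\infty$ for all $a<1$.*

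This lowers the exponent $2/3$ in Csörgő (1996) to $1/2$. It also shows that the moment conditions proposed at the end of his Section 2 do not lower it further.

**3. Basic propositions.** Apply $\Lambda$ to all lifetimes and censoring times. Almost surely this preserves the indicators and the risk sets at uncensored observations, and the original processes are the new ones composed with $\Lambda$. Every censoring law on $(0,\infty)$ can be obtained in this way from a given continuous $F$. We may therefore assume from now on that $F$ is standard exponential, so that $\Lambda(t)=t$. Put

$$\tau=\tau_H,\qquad h(t)=P\{Z_1\ge t\},\qquad \nu(t)=\int_t^\infty h,\qquad V(t)=1+d(t)=1+\int_0^t\frac1h .$$

The nonincreasing function $h$ is also the density of the uncensored observations.

Suppose that $d(\tau)=\infty$. For integers $j\ge6$ define

$$V(T_j)=2^j,\qquad w_j=2^{\gamma j}/j^2,\qquad t_{j,n}=T_j+w_j/\sqrt n .$$

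Both $T_j$ and $w_j$ increase with $j$. Let $J(n)$ be the least $j\ge6$ for which

$$n\int_{T_j}^{t_{j,n}}h<j,\tag{3.1}$$

and put $t_n=t_{J(n),n}$. Such a $j$ exists, since every $j>n$ satisfies (3.1). The left side equals $\sqrt n\,w_j\int_0^1h(T_j+sw_j/\sqrt n)\,ds$, which increases to $\infty$ with $n$. Hence $J(n)$ is nondecreasing and tends to $\infty$.

The first proposition says that nothing goes wrong before the deterministic point $t_n$.

PROPOSITION 1. *Let $\rho_n\le Z_{n,n}$ be any random points with $P\{\rho_n>T\}\to1$ for each $T<\tau$. If $d(\tau)<\infty$, then $\mathbb N$ is good. If $d(\tau)=\infty$, then every set along which $P\{\rho_n\ge t_n\}\to0$ is good.*

By Markov's inequality,

$$P\{Z_{n-k_n,n}\ge t_n\}\le\frac{nh(t_n)}{k_n+1},\qquad P\{X_n^*\ge t_n\}\le n\nu(t_n).\tag{3.2}$$

Accordingly, call $n\ge3$ *suspect* if $nh(t_n)\ge n^\kappa/\log n$ under (Z), or if $n\nu(t_n)\ge1/\log n$ under (X). The integers that are not suspect form a good set. The next statement is purely deterministic.

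PROPOSITION 2. *If $d(\tau)=\infty$, then the suspect integers are contained in a set $\mathbb N(\mathcal I)\cup\mathcal E$, with $\mathcal I$ admissible and $\mathcal E$ negligible, that has $O(\log\log N)$ runs in $[1,N]$.*

In the converse direction we allow the intervals to overlap.

PROPOSITION 3. *Let infinite sequences $u_j$, $\ell_j\ge4$ and $c_j\ge0$ satisfy* (1.2), *with $u_j+\ell_j$ nondecreasing, and put*

$$\omega(n)=\max_j\ \min\{\log_4n-u_j,\ u_j+\ell_j-\log_4n\}.$$

*There is a $G$ such that every set along which $\omega(n)\to\infty$ is bad.*

The idea of using a purely atomic $G$ to create a long stretch without uncensored observations is due to Chen and Ying (1996). Here the atoms are tuned so that whole ranges of sample sizes fail, with probability tending to one.

**4. Proofs.** Set

$$M_n(t)=\sqrt n\,[\Lambda_n(t)-t\wedge Z_{n,n}],\qquad V_n=1+d_n,\qquad \xi_n^0=M_n/V_n^\gamma.$$

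Lemmas 1 and 2 collect standard facts. Lemma 3 is the main step, and Lemma 4 solves the extremal problems for admissible systems.

LEMMA 1. (a) *$V\le1/h$ and $\nu\le h$.*

(b) *$M_n$ is a square-integrable martingale with nonnegative jumps and quadratic variation $d_n$. For $s\le t\le\tau$,*
$$E[M_n(t)-M_n(s)]^2=E[d_n(t)-d_n(s)]\le2\int_s^t1/h.$$

(c) *For $C\ge1$, $P\{R_n(t)>Cnh(t)\text{ for some }t\}\le1/C$.*

(d) *For $T<\tau$, in the supremum norm on $[0,T]$, $M_n\to W(d)$ in distribution and $d_n\to d$ in probability.*

LEMMA 2. *On $[0,Z_{n,n})$ each process in* (1.1) *has the form $\xi_n=A_n(\xi_n^0+\varepsilon_n)$, where $|\varepsilon_n|\le n^{1/2-\gamma}$, $A_n>0$ and $\sup|\log A_n|=O_P(1)$. Also, $A_n\to1$ in probability uniformly on $[0,T]$ for $T<\tau$, and uniformly on $[0,Z_{n,n})$ if $d(\tau)<\infty$.*

LEMMA 3. *Let $d(\tau)=\infty$ and $c(n)=\gamma J(n)$. There is a constant $K$ such that for every large suspect $n=4^u$ some integer $l\ge1$ satisfies*

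$$l+c(n)\le\beta u+K\log u,\tag{4.1}$$
$$c(4^ln)\ge\gamma[2c(n)+\theta l]-K\log u,\tag{4.2}$$
$$c(4^ln)\ge(\gamma+\tfrac12)\,c(n).\tag{4.3}$$

For a system $\mathcal I$, let $m(x)$ be the Lebesgue measure of the part of $[0,x]$ that it does not cover.

LEMMA 4. *For every admissible system, $m(x)\ge x/U$ for all $x>0$, and $\limsup_{x\to\infty}m(x)/x\ge(1-\beta/Q)^+$. There is an admissible system with $\liminf m(x)/x=1/U$, and there is one with $\limsup m(x)/x=(1-\beta/Q)^+$. If $\beta<Q$, then $U<\infty$.*

PROOF OF LEMMA 1. Part (a) holds because $e^th(t)=P\{Y_1\ge t\}$ is nonincreasing and at most $1$. The counting process of uncensored observations has compensator $\int_0^tR_n$ [Gill (1980)]. This gives (b), since the expectations there equal $n\int_s^tE[I\{R_n>0\}/R_n]$ and

$$E[I\{R_n>0\}/R_n]\le2E[1/(R_n+1)]\le2/(nh).$$

Part (c) is the inequality of Daniels (1945), carried over to a general $H$ by the quantile transformation. Part (d) is classical. It is contained in (1.2) and (1.3) of Csörgő (1996), with $k_n=\lfloor pn\rfloor$ and $0<p<1-H(T)$. □

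PROOF OF LEMMA 2. At the uncensored observations below $Z_{n,n}$ the values of $R_n$ are distinct and at least $2$. So on this range $d_n\le n$, $d_n\le\hat d_n\le2d_n$ and

$$\zeta_n:=\log\frac{1-F}{1-\hat F_n}=\frac{M_n}{\sqrt n}+r_n,\qquad 0\le r_n\le\frac{d_n}n.$$

The last two processes in (1.1) involve $1-e^{-\zeta_n}$ and $e^{\zeta_n}-1$. We can therefore take $\varepsilon_n$ to be $0$ or $\sqrt n\,r_n/V_n^\gamma\le n^{1/2-\gamma}$. The factor $A_n$ is then $[V_n/(1+d_n^\circ)]^\gamma\in[1/2,1]$ multiplied by $1$, $(1-e^{-\zeta_n})/\zeta_n$ or $(e^{\zeta_n}-1)/\zeta_n$.

Since $d_n(\tau)\le n\pi^2/6$, Doob's inequality gives $\sup|\zeta_n|=O_P(1)$. By Lemma 1(b), $\zeta_n\to0$ in probability uniformly on any interval where $d$ is bounded. The remaining assertions follow from Lemma 1(b) and the bound

$$\hat d_n(t)-d_n(t)\le\frac{d_n(T)}{R_n(T)-1}+d_n(t\vee T)-d_n(T),\qquad T<\tau.\qquad\square$$

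PROOF OF PROPOSITION 1. Lemmas 1(d) and 2 give convergence on each $[0,T]$, $T<\tau$. By the usual approximation argument it remains to control the oscillation after $T$.

If $d(\tau)<\infty$, then Lemma 1(b) and Doob's inequality show that $\sup_{t\ge T}|M_n(t)-M_n(T)|$ and $d_n(\tau)-d_n(T)$ tend to $0$ in probability as $T\uparrow\tau$, uniformly in $n$. Together with Lemma 2, this settles the first case.

Let $d(\tau)=\infty$. Then $\xi(t)\to0$ almost surely as $t\uparrow\tau$. By Lemma 2 it suffices to prove that, for each $\varepsilon>0$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{T_{m+1}\le t\le t_n}|\xi_n^0(t)|>\varepsilon\Big\}=0.\tag{4.4}$$

We begin with the upper bound. The jumps of $M_n$ are nonnegative and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Hence, for $\eta>0$, the stochastic exponential of $\eta M_n$ dominates $\exp(\eta M_n-\eta^2d_n/2)$. This is a familiar device for martingales with one-sided jumps; see Fan, Grama and Liu (2015).

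Take $\eta=2^{-j/2}$ and apply the maximal inequality for nonnegative supermartingales. Outside an event of probability $e^{-j}$ we get $M_n(t)\le(j+1)2^{j/2}$ whenever $V_n(t)\le2^{j+1}$. Also, $P\{V_n(T_{m+1})\ge2^m\}\to1$. Therefore

$$\sup_{t\ge T_{m+1}}\xi_n^0(t)\le\sup_{j\ge m}\,(j+1)2^{(1/2-\gamma)j}\tag{4.5}$$

with probability at least $1-\sum_{j\ge m}e^{-j}-o(1)$.

For the lower bound, fix $6\le j<J(n)$ and put

$$\eta=j2^{-j},\qquad \Sigma_j=\frac1n\sum_{i\le n}\frac{\delta_iI\{Z_i\le t_{j,n}\}}{h(Z_i)^2}.$$

Since $1-e^{-x}\ge(1\wedge x)/2$,

$$Ee^{-\eta\Sigma_j}=\Big[1-\int_0^{t_{j,n}}\big(1-e^{-\eta/(nh^2)}\big)h\Big]^n\le\exp\Big\{-\frac12\int_0^{t_{j,n}}\min\Big(nh,\frac\eta h\Big)\Big\}.$$

If $nh(T_j)^2\ge\eta$, then the minimum is $\eta/h$ on $[0,T_j]$, and the last integral is at least $\eta(2^j-1)\ge j/2$. Otherwise the minimum is $nh$ on $[T_j,t_{j,n}]$, and the integral is at least $j$ because (3.1) fails. In both cases

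$$P\{\Sigma_j\le2^j/j\}\le e^{1-j/4}.$$

Outside the event in Lemma 1(c) we have $d_n(t_{j,n})\ge\Sigma_j/C^2$. Moreover, by Lemma 1(b),

$$P\Big\{\sup_{t\le T_{j+1}}|M_n(t)|>j2^{j/2}\Big\}\le4/j^2.$$

The process $M_n$ decreases at rate at most $\sqrt n$. So, outside an event of probability at most $1/C+\sum_{j\ge m}(e^{1-j/4}+4/j^2)$, for all $m\le j<J(n)$ and $t\in[t_{j,n},t_{j+1,n}]$,

$$-\xi_n^0(t)\le\frac{j2^{j/2}+w_{j+1}}{[2^j/(C^2j)]^\gamma}\le C^2\Big[j^22^{(1/2-\gamma)j}+\frac2j\Big].$$

For large $n$ these intervals cover $[T_{m+1},t_n]$. Letting $n$, then $m$ and then $C$ tend to $\infty$, and using (4.5), we obtain (4.4). □

PROOF OF LEMMA 3. Write $J_i=J(4^in)$, $s_i=T_{J_i}$, $c=c(n)$ and

$$\lambda=w_{J_0}/\sqrt n=2^{c-u}/J_0^2 .$$

Then $t_n=s_0+\lambda$ and $s_i\uparrow\tau$. As $w_{J_i}\ge w_{J_0}$, condition (3.1) at sample size $4^in$ gives

$$\int_{s_i}^{s_i+2^{-i}\lambda}h<\frac{J_i}{4^in},\qquad i\ge0.\tag{4.6}$$

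Under either rule $h(t_n)\ge1/(n\log n)$. Hence $t_n\le\tau$, and $2^{J_0}\le n\log n$ by Lemma 1(a). Once $l$ is chosen, we write $A\preceq B$ if $A\le(l+u)^{K'}B$ for an absolute constant $K'$. In particular $J_0\preceq1$ and $2^{c-u}\preceq\lambda$.

*Rule* (Z). Since $\sum1/(2l^2)<1$, for some $l\ge1$ the interval $I=[s_{l-1},s_l]\cap[s_0,t_n]$ has length $|I|\ge\lambda/(2l^2)$. Put $i=l-1$. Then $2^{J_i}\le1/h(t_n)$, so $J_i\preceq1$. We have $I\subset[s_i,s_i+\lambda]$ and $h$ is nonincreasing, so (4.6) yields

$$\int_Ih\le\frac{J_i}{2^in}.$$

The left side is at least $|I|h(t_n)$, and $nh(t_n)\ge4^{\kappa u}/\log n$. Hence $2^{l+c}\preceq2^{\beta u}$. Next, by the Cauchy–Schwarz inequality,

$$|I|^2\le\int_Ih\int_I\frac1h\le\frac{J_i}{2^in}\,2^{J_l},\qquad\text{so that}\qquad J_i2^{J_l}\ge\frac{2^{l+2c}}{8l^4J_0^4}.\tag{4.7}$$

In particular $2^{l+2c}\preceq2^{J_l}$.

*Rule* (X). Now for some $l\ge1$ the interval $I=[s_{l-1},s_l]\cap[t_n,\infty)$ satisfies

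$$\int_Ih\ge\frac1{2l^2n\log n}.$$

Put $i=l-1$. By Lemma 1(a), $2^{J_i}\le1/\nu(s_i)\le1/\int_Ih$, so again $J_i\preceq1$. By (4.6), for every $r\ge0$,

$$h\le J_rJ_0^2\,2^{-r-u-c}\qquad\text{on }[s_r+2^{-r}\lambda,\infty).\tag{4.8}$$

If at least half of $\int_Ih$ comes from the right of $s_i+2^{-i}\lambda$, let $I'$ be that part of $I$ and use (4.8) with $r=i$. Otherwise (4.6) gives $\frac12\int_Ih\le J_i/(4^in)$, so that $4^l\preceq1$. In that case let $I'=I$ and use (4.8) with $r=0$. Either way,

$$4^{-u}\preceq\int_{I'}h\qquad\text{and}\qquad\eta:=\sup_{I'}h\preceq2^{-l-u-c}.$$

By Lemma 1(a), $\int_{I'}h\le\eta$, which gives $2^{l+c}\preceq2^u$. Also,

$$\int_{I'}h\le\eta^2\int_{I'}\frac1h\le\eta^22^{J_l},$$

which gives $2^{2l+2c}\preceq2^{J_l}$. Finally, $s_l\ge t_n$, so the Cauchy–Schwarz inequality on $[s_0,t_n]$ and (4.6) give

$$J_02^{J_l}\ge2^{2c}/J_0^4.\tag{4.9}$$

Under both rules we have shown that

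$$2^{l+c}\preceq2^{\beta u}\qquad\text{and}\qquad2^{\theta l+2c}\preceq2^{J_l}.$$

The first relation forces $l\le2u$ for large $n$. Taking logarithms now gives (4.1) and (4.2). By (4.7) or (4.9), $J_l2^{J_l}$ is at least an absolute positive constant times $2^{2\gamma J_0}/J_0^4$. Since $J_0\to\infty$ and $2\gamma>\gamma+1/2$, (4.3) follows. □

PROOF OF PROPOSITION 2. Let $n_1$ be the first suspect integer to which Lemma 3 applies. Given $n_j=4^{u_j}$, take $l_j$ from the lemma, and let $n_{j+1}$ be the first suspect integer not less than $4^{l_j}n_j$. The procedure stops if there is none. The blocks $[n_j,4^{l_j}n_j)$ cover all but finitely many suspect integers.

By (4.3) and monotonicity, $c(n_j)$ grows at least geometrically in $j$. By (4.1), $c(n_j)=O(u_j)$. Hence only $O(\log x)$ of the $u_j$ lie below $x$.

Put $c_j=c(n_j)$ and $\ell_j=l_j-2K\log u_j$. Since $2\theta\gamma\ge1$, (4.1) and (4.2) imply (1.2). As $c_j$ is nondecreasing, the intervals $[u_j,u_j+\ell_j)$ with $\ell_j>0$ form an admissible system $\mathcal I$.

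Let $\mathcal E$ consist of the initial segment of integers and the remaining parts of the blocks. Up to $N=4^x$ there are $O(\log x)$ such parts, and each contributes $O(\log x)$ to $\sum1/n$. So $\mathcal E$ is negligible. □

PROOF OF PROPOSITION 3. Define

$$v_1=1,\qquad v_{j+1}=v_j+2^{c_j+(\theta-1)\ell_j-u_j},\qquad p_j=2^{-u_j-\ell_j-c_j}.$$

By (1.2), $v_{j+1}-v_j\le1$ and $c_{j+1}\ge c_j+2$. Hence $p_{j+1}\le p_j/4$, and also $p_1\le1/16$. We therefore obtain a distribution concentrated on the $v_j$ by setting

$$P\{Y_1>t\}=1\quad\text{for }t<1,\qquad P\{Y_1>t\}=p_je^{v_j}\quad\text{for }v_j\le t<v_{j+1}.$$

Then $p_j/e\le h\le p_j$ on $(v_j,v_{j+1}]$, and

$$V(v_j)\le e+e\sum_{i<j}2^{2c_i+\theta\ell_i}\le e+e\sum_{i<j}2^{c_{i+1}/\gamma}=O(2^{c_j/\gamma}).\tag{4.10}$$

Let $n=4^x\to\infty$ with $\omega=\omega(n)\to\infty$. Choose $j=j(n)$ with $u_j+\omega\le x\le u_j+\ell_j-\omega$, and put

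$$\lambda=2^{c_j-x+\omega/2}\le2^{-\omega/2}(v_{j+1}-v_j).$$

The expected number of uncensored observations in $(v_j,v_j+\lambda]$ is at most $n\lambda p_j\le2^{-\omega/2}$, which tends to $0$.

Under (Z), the binomial number of observations beyond $v_j+\lambda$ has mean at least

$$np_j/e\ge2^{2x-(1+\beta)u_j}/e\ge2^\omega n^\kappa/e.$$

Under (X), the binomial number of uncensored observations in $(v_j+\lambda,v_{j+1})$ eventually has mean at least $4^{x-u_j}/(2e)\ge4^\omega/(2e)$.

So, with probability tending to one, $\rho_n>v_j+\lambda$ and

$$\xi_n^0(v_j+\lambda)=\frac{M_n(v_j)-2^{c_j+\omega/2}}{V_n(v_j)^\gamma}.$$

By (4.10) and Lemma 1(b), both $M_n(v_j)$ and $V_n(v_j)^\gamma$ are $O_P(2^{c_j})$. The ratio thus tends to $-\infty$ in probability, and Lemma 2 transfers this to all six processes. □

PROOF OF THEOREM 2. Part (i) follows from Proposition 1, (3.2) and Proposition 2.

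For (ii), note first that (1.2) forces $u_j$ to grow at least geometrically. Thus

$$\#\{j:u_j\le x\}=O(\log x)\qquad\text{for every admissible system.}\tag{4.11}$$

Discarding the intervals with $\ell_j<4$ therefore removes a negligible set. If finitely many intervals remain, there is nothing to prove. Otherwise apply Proposition 3 to those that remain, and remove from the $j$th of them the points within distance $j$ of its ends. By (4.11) this again removes a negligible set, and $\omega(n)\to\infty$ on what is left. □

PROOF OF LEMMA 4. Take $c_1=0$ and equality in the second part of (1.2). Put $\sigma=\theta\gamma$ and $S_j=\ell_1+\dots+\ell_j$. Then

$$c_j=\sigma\sum_{i<j}(2\gamma)^{j-1-i}\ell_i\ge\sigma S_{j-1}\qquad\text{and}\qquad u_j=m(u_j)+S_{j-1}.$$

*The first bound.* The first part of (1.2) now reads

$$\sum_{i\le r}a_{r-i}\ell_i\le\beta m(u_r),$$

while the definition of the $g_i$ gives $\sum_{i\le r}a_{r-i}g_i\ge\beta$ for all $r$. Multiply the $r$th displayed inequality by $g_{j+1-r}\ge0$ and sum over $r\le j$. The coefficient of each $\ell_i$ on the left is at least $\beta$, and $m$ is nondecreasing. Hence $S_j\le(U-1)m(u_j)$.

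If $u_j$ is the last left endpoint not exceeding $x$, then $x\le m(x)+S_j\le Um(x)$. For $x<u_1$ the bound is trivial.

*The second bound.* If it fails, then the system is infinite and there is a $K<Q$ such that $\beta u_j\le KS_{j-1}$ for all large $j$. Put

$$z_j=\frac{c_j}{S_{j-1}}-\sigma\ge0,\qquad r_j=\frac{\ell_j}{S_{j-1}},\qquad z_*=\sqrt{\sigma(2\gamma-1)}.$$

Then $r_j\le K-\sigma-z_j$ for large $j$, and $Q=2\gamma-1+\sigma+2z_*$. The recursion for $c_j$ gives

$$(1+r_j)(z_{j+1}-z_j)=(2\gamma-1)(z_j+\sigma)-r_jz_j\ge(z_j-z_*)^2+(Q-K)z_j.$$

The right side is bounded away from $0$, and $r_j\le K$. So $z_j\to\infty$, which contradicts $z_j\le K$.

*Equality in the second bound.* Let $b=2\gamma+z_*$ and

$$\ell_j=(b-1)b^j,\qquad c_j=(\sigma+z_*)b^j,\qquad u_j=\frac Q{\beta\wedge Q}\,b^j.\tag{4.12}$$

Then $c_{j+1}=2\gamma c_j+\sigma\ell_j$ and $\ell_j+c_j=Qb^j\le\beta u_j$, and the intervals are disjoint. The local maxima of $m(x)/x$ occur at the $u_j$, where $S_{j-1}/u_j\to(\beta\wedge Q)/Q$. This is the required value.

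*Equality in the first bound.* Put $x_j=1+\sum_{i<j}g_i$. Then

$$g_j=\Big[\beta x_j-\sigma\sum_{i<j}(2\gamma)^{j-1-i}g_i\Big]^+,$$

so once one $g_j$ vanishes, all later ones do. The nonempty intervals $[x_j,x_j+g_j)$ form an admissible system that covers $[1,U)$. By the second bound, this shows that $U<\infty$ when $\beta<Q$.

Now choose positive $\beta_r<\beta$ with $\beta_r\to\beta$. Take the first $r$ of these intervals, computed with $\beta_r$ in place of $\beta$. They cover some $[1,U_r)$. Since each $g_j$ is continuous in $\beta$, we have $\liminf U_r\ge U$.

Dilate the $r$th cluster by a factor $L_r$ and place it after the earlier clusters. These add to its numbers $c_j$ an amount that does not depend on $L_r$. The slack in the first part of (1.2) is at least $(\beta-\beta_r)L_r$. So the union of the clusters is admissible if the $L_r$ grow fast enough. At $x=L_rU_r$ we have $m(x)/x\le1/U_r$. □

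PROOF OF THEOREM 3. By (4.11), for every admissible $\mathcal I$,

$$\sum_{n\le4^x,\ n\notin\mathbb N(\mathcal I)}\frac1n=m(x)\log4+O(\log x).$$

Thus Theorem 2 and Lemma 4 give (i) and the first half of (ii).

Suppose that $\beta\ge Q$, so that $\theta=1$. We perturb (4.12) to make consecutive intervals overlap:

$$c_j=(\gamma+z_*)b^j-j,\qquad \ell_j=\frac{c_{j+1}}\gamma-2c_j,\qquad u_j=\frac{\ell_j+c_j}Q.$$

Explicitly,

$$\ell_j=(b-1)b^j+2j-\frac{j+1}\gamma,\qquad u_j=b^j+\frac1Q\Big[j-\frac{j+1}\gamma\Big].$$

After finitely many terms are dropped, the conditions of Proposition 3 hold. Furthermore,

$$u_j+\ell_j-u_{j+1}=(2-1/\gamma)j+O(1)\to\infty.$$

Hence $\omega(n)\to\infty$ along the whole of $\mathbb N$, and $\mathbb N$ is bad. □

PROOF OF THEOREM 1. Put $\gamma=1$ in Theorem 3. Under (Z) we have $g_1=\beta$, $g_2=\beta^2$ and $g_3=(\beta^3-\beta)^+=0$, so $U=1+\beta+\beta^2$, while $Q=4$. Under (X) we have $g_1=1$ and $g_2=0$, so $U=2$, while $1/Q=3-2\sqrt2$. □

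PROOF OF THE COROLLARIES. Restricting the band to $[0,T]$ and letting $T\uparrow\tau$ shows that $\limsup\pi_n\le\pi$. Along a good set $\pi_n\to\pi$, and along a bad set $\pi_n\to0$. By Proposition 1, a model with an infinite bad set has $d(\tau)=\infty$, and hence $\pi=1-\alpha$. Corollary 1 now follows from Theorem 1.

For Corollary 2, recall that $\mathcal N\cap[1,N]$ has $O(\log\log N)$ runs, and that its sum of reciprocals is of order $\log N$. So $\mathcal N$ contains runs $[n,n']$ with $n'/n$ arbitrarily large, and its upper natural density is $1$. If $\mathcal N$ missed $[N,N^{3+\varepsilon}]$ for arbitrarily large $N$, its lower logarithmic density would be at most $1/(3+\varepsilon)$, contrary to Theorem 1.

For the example, apply Proposition 3 to the successive pairs of intervals

$$(u,\ell)=\big(L,\ (1-\eta)L\big)\quad\text{and}\quad\big((2-2\eta)L,\ (1-2\eta)L\big),$$

where $\eta=1/(m+3)$ and $L=L_m$. Condition (1.2) holds if the value of $c$ inherited from earlier pairs is at most $\eta L/2$. We choose $L_m$ increasing fast enough for this and for $\eta L\to\infty$. Then $\omega(n)\ge\eta L/2$ whenever $(1+\eta)L\le\log_4n\le(3-5\eta)L$, which proves the assertion.

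For Corollary 3 we may assume $d(\tau)=\infty$. By (3.1),

$$nh(t_n)\le\sqrt n\,J(n)/w_{J(n)}=o(\sqrt n),$$

so the first statement follows from (3.2) and Proposition 1.

For the second statement, use Proposition 3 with $\ell_j=j+3$, $c_1=0$, $c_{j+1}=\gamma(2c_j+\ell_j)$ and $u_j=j(\ell_j+c_j)/\beta$. Integers $n$ with $\log_4n$ near the midpoints of the intervals form an infinite bad set. For $0\le a<1$ the integral in question is at most

$$1+\sum_j2^{c_j-u_j}p_j^{-a}\le1+\sum_j2^{-(1-a-2/j)u_j}<\infty.\qquad\square$$

**5. Supplementary remarks.**

REMARK 1. The bound (4.5) does not involve $t_n$, and it holds along the full sequence of sample sizes. By Lemma 2, the positive parts of all six processes therefore converge in every model, up to $Z_{n,n}$. Failure is always one-sided: it occurs because $\hat F_n$ lies too far below $F$.

REMARK 2. Theorem 2 identifies the largest possible failure sets. It does not classify the individual sample sizes of a given model. A suspect integer need not belong to an infinite bad set, and near the ends of a block the coverage may behave in an intermediate way.

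REMARK 3. The good set depends on the unknown $F$ and $G$, and no rate of convergence along it is claimed. Theorem 1 therefore does not justify using the whole-line band at one given sample size. For an asymptotic guarantee along all sample sizes, Corollary 3 says to delete about $\sqrt n$ top observations. Theorems 1–3 measure what is lost by deleting a smaller power of $n$.
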